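\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\bE{\mathbb{E}} \def\bG{\mathbb{G}} \def\bR{\mathbb{R}}
\def\cC{\mathcal{C}} \def\cD{\mathcal{D}} \def\cF{\mathcal{F}} \def\cG{\mathcal{G}}
\def\cH{\mathcal{H}} \def\cN{\mathcal{N}} \def\cQ{\mathcal{Q}} \def\cR{\mathcal{R}}
\def\cS{\mathcal{S}} \def\cW{\mathcal{W}} \def\cX{\mathcal{X}}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\title{Exact Convergence Rates of Generative Adversarial Networks\\ at the Critical Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Generative adversarial networks (GANs) are known to learn distributions on a set of dimension $d^*$ at the rate $(n^{-\beta/d^*}\lor n^{-1/2})\log n$ under the $\beta$-H\"older integral probability metric. We determine how far the logarithm can be reduced on Ahlfors regular supports of the critical dimension $d^*=2\beta$. If $\beta$ is not an integer, no estimator reduces it on any such support. If $\beta$ is an integer, the minimax rate depends on the geometry of the support. It is exactly $n^{-1/2}(\log n)^{1-j/(4\beta)}$ on the product of a $j$-dimensional cube and a Cantor set, and $n^{-1/2}(\log n)^{1/2}$ on regular Lipschitz images of the $2\beta$-dimensional cube. Every exponent in $[1/2,1]$ occurs, and no other. In particular, the Wasserstein rate on a two-dimensional self-similar subset of $\bR^3$ can be $n^{-1/2}(\log n)^{3/4}$. GANs attain all these rates without knowing the support.
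\end{abstract}

\noindent\textbf{Keywords:} generative adversarial networks, minimax lower bound, critical dimension, optimal matching, fractal support

\section{Introduction}

Generative adversarial networks \citep{goodfellow} estimate a distribution by fitting a sampler to data. Given i.i.d.\ samples $X_1,\dots,X_n$ from $\mu$, with empirical distribution $\widehat\mu_n$, and a source distribution $\nu$, they look for a generator $g_n^*$ solving
\begin{equation}\label{gan}
\min_{g\in\cG}d_\cF(\widehat\mu_n,g_\#\nu),\qquad d_\cF(\mu,\mu'):=\sup_{f\in\cF}\ \bE_\mu[f]-\bE_{\mu'}[f],
\end{equation}
where $\cG$ and $\cF$ are classes of neural networks. The error is commonly measured by the integral probability metric (IPM) $d_{\cH^\beta}$ of a H\"older class. For $\beta=1$ and distributions on the unit cube, this is equivalent to the Wasserstein distance $\cW_1$.

\citet[Theorems 5 and 19]{huang} proved two bounds for this error. On the cube $[0,1]^d$ it is $O(n^{-\beta/d}\lor n^{-1/2})$, with an extra factor $\log n$ when $d=2\beta$. On a possibly fractal set of dimension $d^*$ it is $O((n^{-\beta/d^*}\lor n^{-1/2})\log n)$. The powers of $n$ are minimax optimal \citep{liang,singh}. The support enters their analysis only through its covering numbers, which is why the analysis treats manifolds and fractals alike.

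This leaves two questions. Is the logarithm necessary? And do covering numbers determine how hard a support is to learn? If the covering numbers have order $\epsilon^{-d^*}$ with $d^*\ne2\beta$, standard arguments remove the logarithm (Remark \ref{noncritical}). We study the remaining case $d^*=2\beta$, in which all scales can contribute equally to the error.

\subsection{Contributions}

We prove matching upper and lower bounds of the form $n^{-1/2}(\log n)^c$. The upper bounds hold for the GAN estimator of \citet{huang}, and the lower bounds hold for every estimator. All the supports in the following table are Ahlfors regular of dimension $2\beta$, so their covering numbers agree up to constants.

\begin{center}
\begin{tabular}{llcc}
\hline
$\beta$ & support & exponent $c$ & Theorem\\
\hline
integer & $[0,1]^j\times{}$Cantor set & $1-j/(4\beta)$ & \ref{main}\\
not an integer & any regular set & $1$ & \ref{regular}\\
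integer & regular Lipschitz image of $[0,1]^{2\beta}$ & $1/2$ & \ref{regular}, \ref{lipschitz}\\
integer & suitable subsets of $\bR^{2\beta+1}$ & any value in $[1/2,1]$ & \ref{prescribed}\\
\hline
\end{tabular}
\end{center}

No regular support has an exponent outside $[1/2,1]$. On the cube with $d=2\beta$, the factor $\log n$ of \citet{huang} is therefore optimal when $d$ is odd, and improves to exactly $\sqrt{\log n}$ when $d$ is even. No finite amount of smoothness of the density changes this (Theorem \ref{density}).

For $\beta=1$ and the empirical distribution, the endpoints $1/2$ and $1$ are known from optimal matching (see Section \ref{discussion}). To our knowledge, the intermediate exponents are new even for $\cW_1$, as is the bound on Lipschitz images for $\beta\ge2$.

\subsection{Preliminaries and Notation}

We write $A\precsim B$ if $A\le CB$, and $A\asymp B$ if also $B\precsim A$. Constants may depend on $\beta$, $d$ and the support, but not on $n\ge2$, the target distribution, the test function or the scale. We use $|\cdot|$ for the Euclidean norm, the order of a multi-index and the volume of a cube. The $\epsilon$-covering number of $\cX$ is $\cN(\epsilon,\cX)$. Throughout,
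\[
J:=\lceil(\log_2n)/(2\beta)\rceil,\qquad\text{so that}\qquad J\asymp\log n,\quad 2^{J\beta}\asymp\sqrt n.
\]

\begin{definition}[H\"older class]
Let $\underline\beta=\lceil\beta\rceil-1$. The class $\cH^\beta$ consists of the functions on $\bR^d$ whose derivatives of order at most $\underline\beta$ are bounded by one, and whose derivatives of order $\underline\beta$ are $(\beta-\underline\beta)$-H\"older with constant one.
\end{definition}

Taylor polynomials always have degree $\underline\beta$. The Taylor polynomial $T_xh$ of $h\in\cH^\beta$ at $x$ satisfies $|\partial^\gamma(h-T_xh)(x')|\precsim|x-x'|^{\beta-|\gamma|}$ for $|\gamma|<\beta$.

\begin{definition}[Regular and uniformly disconnected sets]
A probability measure $\mu_0$ with compact support $E$ is \emph{$s$-regular} if $\mu_0(B(x,r))\asymp r^s$ for $x\in E$ and $0<r\le1$. We then call $E$ $s$-regular too, and $\cN(\epsilon,E)\asymp\epsilon^{-s}$ for $\epsilon\le1$. A compact set is \emph{uniformly disconnected} if there is $A\ge1$ such that, for every $0<\rho\le1$, it splits into sets of diameter at most $\rho$ at mutual distances at least $\rho/A$. We fix such splittings and call their members the \emph{pieces at scale $\rho$}.
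\end{definition}

\begin{definition}[Rate of a support]
For compact $\cX\subseteq[0,1]^d$, let
\[
\cR_n(\cX):=\inf_{\widetilde\mu_n}\sup_\mu\bE[d_{\cH^\beta}(\mu,\widetilde\mu_n)],\qquad
\cS_n(\cX):=\sup_\mu\bE[d_{\cH^\beta}(\mu,\widehat\mu_n)],
\]
where $\mu$ ranges over all distributions on $\cX$ and $\widetilde\mu_n$ over all estimators. We say that $\cX$ \emph{has rate} $r_n$ if $\cR_n(\cX)\asymp\cS_n(\cX)\asymp r_n$.
\end{definition}

Since $\cR_n\le\cS_n$, it suffices to bound $\cS_n$ from above and $\cR_n$ from below.

\subsection{Outline}

Section \ref{mainsec} determines the rate of product sets. Section \ref{extensions} treats general regular sets, Lipschitz images, smooth densities and supports with a prescribed rate. Section \ref{discussion} compares the results with earlier work, and Section \ref{proofs} proves the technical lemmas.

\section{Error Analysis at the Critical Dimension}\label{mainsec}

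We use one fact about GANs \citep[Lemmas 9--11]{huang}. Let $\nu$ be absolutely continuous on $\bR$. There are a class $\cG$ of ReLU networks with $\text{width}^2\times\text{depth}\precsim n$, and a class $\cF$ of Lipschitz-constrained ReLU networks with $\text{width}\times\text{depth}\precsim n^{d/(4\beta)}\log^2n$, such that for every $\mu$ on $[0,1]^d$ and every $g_n^*$ solving (\ref{gan}) up to an error $\epsilon_{opt}$,
\begin{equation}\label{oracle}
d_{\cH^\beta}(\mu,(g_n^*)_\#\nu)\le\epsilon_{opt}+Cn^{-1/2}+d_{\cH^\beta}(\mu,\widehat\mu_n).
\end{equation}
These are the networks of their Theorem 19 with $d^*=2\beta$. Consequently, if $\cX$ has rate $r_n\succsim n^{-1/2}$ and $\epsilon_{opt}\precsim r_n$, then the worst-case error of this GAN over distributions on $\cX$ has exact order $r_n$.

\subsection{Convergence Rates on Product Sets}

\begin{theorem}\label{main}
Let $\beta\ge1$ and $0\le j\le2\beta$ be integers, and put $s=2\beta-j$. Suppose $Y\subseteq[0,1]^{d-j}$ is $s$-regular and uniformly disconnected (a point if $s=0$). Then $\cX=[0,1]^j\times Y$ has rate
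\[
n^{-1/2}(\log n)^{1-j/(4\beta)}.
\]
The upper bound holds for every compact $Y$ with $\cN(\epsilon,Y)\precsim\epsilon^{-s}$.
\end{theorem}

\begin{remark}
Let $\cC\subseteq[0,1]$ be the set of numbers with base-$4$ digits in $\{0,3\}$, which has dimension $1/2$. Each of the sets
\[
[0,1]^2,\qquad[0,1]\times\cC^2,\qquad\cC^4
\]
is a union of $16$ copies of itself scaled by $1/4$. Their Wasserstein rates are $n^{-1/2}(\log n)^c$ with $c=1/2$, $3/4$ and $1$, respectively.
\end{remark}

\begin{remark}
The exponent comes from elongated test functions. Consider bumps of height $\rho^\beta$, width $\rho$ along $Y$ and width $\lambda\rho$ along the cube, added with random signs over $J$ scales. Derivatives along $Y$ can be confined to the gaps of $Y$, where they do not accumulate. Derivatives of order $\beta$ along the cube accumulate to $\lambda^{-\beta}\sqrt J$, which forces $\lambda\succsim J^{1/(2\beta)}$. Each scale then contributes $\lambda^{-j/2}n^{-1/2}$.
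\end{remark}

\subsection{Bounding the Statistical Error}

Let $\bG f=\sqrt n\int f\,d(\widehat\mu_n-\mu)$. For functions $f_h$ indexed by $h\in\cH^\beta$, we call $\bE\sup_h|\bG f_h|$ the \emph{cost} of $f_h$. Cost is subadditive, and the cost of $h$ itself is $\sqrt n\,\bE[d_{\cH^\beta}(\mu,\widehat\mu_n)]$. A family bounded uniformly by $O(2^{-J\beta})$ has cost $O(1)$.

\begin{lemma}\label{cost}
(i) Let $V$ be a linear space of bounded measurable functions, of dimension $N$. There is a random variable $Z_V$ with $\bE Z_V^2\le N$ such that, almost surely, $|\bG v|\le Z_V\|v\|_{L^2(\mu)}$ for all $v\in V$. In particular, a family in $V$ bounded by $a$ has cost at most $a\sqrt N$.

(ii) If $f_h=\int c_h(\theta)\phi_\theta\,d\theta$ over a finite measure space, with $\phi_\theta$ uniformly bounded and $\int|c_h|^2d\theta\le a^2$, then $f_h$ has cost at most $a(\int\|\phi_\theta\|_{L^2(\mu)}^2d\theta)^{1/2}$.
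\end{lemma}

Suppose $\cN(\epsilon,\cX)\precsim\epsilon^{-2\beta}$. For each $l\ge0$, partition $\cX$ into $O(4^{l\beta})$ Borel cells of diameter $O(2^{-l})$ and choose a base point in each. Let $P_lh$ equal, on each cell, the Taylor polynomial of $h$ at the base point. Then $|h-P_lh|\precsim2^{-l\beta}$ on $\cX$, and $P_lh$ lies in a fixed space of dimension $O(4^{l\beta})$. Each of $P_0h$, $P_{l+1}h-P_lh$ and $h-P_Jh$ therefore has cost $O(1)$, which recovers the known bound
\begin{equation}\label{entropy}
\cS_n(\cX)\precsim n^{-1/2}\log n.
\end{equation}

\begin{remark}\label{noncritical}
If $\cN(\epsilon,\cX)\precsim\epsilon^{-d^*}$ with $d^*\neq2\beta$, the increments cost $O(2^{l(d^*/2-\beta)})$. Summing until $2^{ld^*}\asymp n$ gives $n^{-\beta/d^*}\lor n^{-1/2}$ with no logarithm. The Minkowski dimension fixes covering numbers only up to factors $\epsilon^{o(1)}$, so at logarithmic precision we always read the dimension assumption as a covering bound.
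\end{remark}

\subsection{Bounding the Minimax Risk}

Let $\omega=(\omega_i)$ be a finite family of independent uniform signs. A \emph{selection rule} is a family $a_i=a_i(\omega)\in\{0,1\}$ such that $a_i$ does not depend on $\omega_i$ and $\bE a_i\ge1/2$. The next lemma is a variant of Assouad's method in which the test function may drop some coordinates.

\begin{lemma}\label{testing}
Let $\mu_0$ be a probability measure on $\cX$, and let $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\mu_0)$. Suppose that finitely many functions $u_i,\psi_i$ and a number $B\ge1$ satisfy:
\begin{enumerate}
\item[(a)] $\int u_i\,d\mu_0=0$, $\ \sum_i|u_i|\le B\sqrt n$, and $\|\sum_ic_iu_i\|^2\le B^2\sum_ic_i^2$ for all real $c_i$;
\item[(b)] $\langle\psi_i,u_i\rangle\ge\|\psi_i\|/B$;
\item[(c)] for some selection rule and every $\omega$, the function $f_\omega=\sum_i\omega_ia_i\psi_i$ agrees $\mu_0$-a.e.\ with an element of $B\cH^\beta$.
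\end{enumerate}
Let $0<\tau\le1/(8B^3)$ and $d\mu_\omega=(1+\tau n^{-1/2}\sum_i\omega_iu_i)\,d\mu_0$. Then every estimator satisfies
\[
\max_\omega\bE_{\mu_\omega}[d_{\cH^\beta}(\mu_\omega,\widetilde\mu_n)]\ge\frac{\tau}{8B^2\sqrt n}\sum_i\|\psi_i\|.
\]
\end{lemma}

A \emph{bump system} is a finite family of smooth functions $b_i$ with integer levels $l(i)\ge0$, such that functions of equal level have disjoint supports, $\supp b_i$ has diameter $O(2^{-l(i)})$, and $\|\partial^\gamma b_i\|_\infty\le C_\gamma2^{l(i)|\gamma|}$. It is \emph{adapted} to an $s$-regular measure $\mu_0$ if
\[
\int b_i\,d\mu_0=0,\qquad\|b_i\|^2\asymp2^{-l(i)s},
\]
and each level $l$ that occurs has $\asymp2^{ls}$ members. The constants in these conditions do not depend on the set of levels.

\begin{lemma}\label{bumps}
An $s$-regular measure with $s>0$ has an adapted bump system with any prescribed finite set of levels. Every adapted system satisfies $\|\sum_ic_ib_i\|^2\precsim\sum_ic_i^2\|b_i\|^2$.
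\end{lemma}

\begin{lemma}\label{stopping}
Consider a bump system with $L$ levels, all at least $l_*$, and let $F=\sum_ic_i2^{-l(i)\beta}b_i$ with $|c_i|\le1$.
\begin{enumerate}
\item[(i)] For $|\gamma|<\beta$, $\|\partial^\gamma F\|_\infty\precsim2^{-l_*(\beta-|\gamma|)}$. If $\beta$ is not an integer, then $F\in C\cH^\beta$.
\item[(ii)] If $\beta$ is an integer, there is a selection rule such that, for every $\omega$, the choice $c_i=\omega_ia_i$ gives $\|\partial^\gamma F\|_\infty\precsim\sqrt L$ for $|\gamma|=\beta$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem \ref{main}}\label{mainproof}

Write points as $(t,y)\in\bR^j\times\bR^{d-j}$. The upper bound for $j=0$ is (\ref{entropy}). We assume $j\ge1$ until the last step.

\medskip\noindent\textbf{Step 1}: Frequency decomposition along the cube.

Multiply $h$ by a fixed smooth function of $t$ that equals one on $[0,1]^j$ and is supported in $(-1,2)^j$, and extend the product $2\pi$-periodically in $t$. This keeps the values on $\cX$ and gives an element of $C\cH^\beta$, still called $h$.

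Let $K$ be a Schwartz function whose Fourier transform is even, takes values in $[0,1]$, equals one for $|\xi|\le1/2$ and vanishes for $|\xi|\ge1$. Put $K_l(t)=2^{lj}K(2^lt)$. Convolution with $K_l$ reproduces polynomials, so
\begin{equation}\label{jackson}
\|f-K_l*f\|_\infty\precsim2^{-la}\qquad\text{for }f\in\cH^a.
\end{equation}
Convolving in $t$ only, set $h_0=K_0*h$ and $h_l=(K_l-K_{l-1})*h$. Then $h_l\in C\cH^\beta$, and $h-\sum_{l=0}^Jh_l$ has cost $O(1)$. Write
\[
h_l(t,y)=\sum_{\xi\in\mathbb Z^j,\ |\xi|\le2^l}c_{l,\xi}(y)e^{\mathrm i\xi\cdot t},
\]
where only $|\xi|\ge2^{l-2}$ occur if $l\ge1$. For each $y$ and $|\gamma|<\beta$, the function $\partial_y^\gamma h(\cdot,y)$ has bounded weak derivatives up to the integer order $\beta-|\gamma|$. Parseval's identity gives
\begin{equation}\label{square}
\sum_{l,\xi}\sum_{|\gamma|<\beta}4^{l(\beta-|\gamma|)}|\partial^\gamma c_{l,\xi}(y)|^2\precsim1\qquad\text{for every }y.
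\end{equation}

\medskip\noindent\textbf{Step 2}: The upper bound.

Let $\mu_Y$ be the marginal of $\mu$ on $Y$. For $m\ge0$, let $\cQ_m$ partition $Y$ into $O(2^{ms})$ Borel cells of diameter at most $2^{-m}$. We discard the cells of $\mu_Y$-measure zero. For $y\in Q\in\cQ_m$, define the averaged Taylor polynomial
\[
\Pi_mh_l(t,y)=\frac1{\mu_Y(Q)}\int_Q\sum_{|\gamma|<\beta}\frac{\partial_y^\gamma h_l(t,y')}{\gamma!}(y-y')^\gamma\,d\mu_Y(y').
\]
It differs from $h_l$ by $O(2^{-m\beta})$ and lies in a space of dimension $O(2^{lj+ms})$ that does not depend on $h$. Fix an integer $q\ge0$. By Lemma \ref{cost}(i) and $j+s=2\beta$, the cost of
\[
h_l-\Pi_{l+q}h_l=\sum_{m\ge l+q}(\Pi_{m+1}h_l-\Pi_mh_l)
\]
is at most a constant times $\sum_{m\ge l+q}2^{(l-m)j/2}\precsim2^{-qj/2}$.

We treat the remaining terms for all $l$ together. With $Q$ the cell of $\cQ_{l+q}$ containing $y'$, put
\[
\phi_{l,\gamma,\xi,y'}(t,y)=2^{-l(\beta-|\gamma|)}e^{\mathrm i\xi\cdot t}\,\frac{(y-y')^\gamma1_Q(y)}{\gamma!\,\mu_Y(Q)}.
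\]
Then
\[
\sum_{l=0}^J\Pi_{l+q}h_l=\int\sum_{l\le J}\sum_{\gamma,\xi}2^{l(\beta-|\gamma|)}\partial^\gamma c_{l,\xi}(y')\,\phi_{l,\gamma,\xi,y'}\,d\mu_Y(y').
\]
We have $\|\phi_{l,\gamma,\xi,y'}\|^2_{L^2(\mu)}\precsim4^{-l\beta}/\mu_Y(Q)$, and the integral of $1/\mu_Y(Q)$ over $y'$ is the number of cells. By (\ref{square}) and Lemma \ref{cost}(ii), this sum has cost at most a constant times
\[
\Big(\sum_{l=0}^J4^{-l\beta}\,2^{lj}\,2^{(l+q)s}\Big)^{1/2}\precsim J^{1/2}2^{qs/2}.
\]
The total cost of $h$ is thus $O(1+J2^{-qj/2}+J^{1/2}2^{qs/2})$. Taking $2^q\asymp J^{1/(2\beta)}$ makes it $O(J^{1-j/(4\beta)})$.

\medskip\noindent\textbf{Step 3}: The lower bound.

Let $\sigma$ be the regular measure on $Y$, and let $\mu_0$ be the product of Lebesgue measure on $[0,1]^j$ with $\sigma$. A piece $Q$ of $Y$ at scale $\rho$ contains all points of $Y$ within $\rho/(2A)$ of it. Hence $\sigma(Q)\asymp\rho^s$, and there are $\asymp\rho^{-s}$ pieces. By mollifying an indicator, choose a smooth $\chi_Q$ that equals one within distance $\rho/(6A)$ of $Q$, vanishes beyond distance $\rho/(3A)$, and satisfies $\|\partial^\gamma\chi_Q\|_\infty\le C_\gamma\rho^{-|\gamma|}$. At each scale these functions have disjoint supports, and
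\begin{equation}\label{gap}
\gamma\ne0,\quad\partial^\gamma\chi_Q(y)\neq0\qquad\Longrightarrow\qquad\frac{\rho}{6A}\le\dist(y,Y)\le\frac\rho{3A}.
\end{equation}

Set $L=\lceil J/2\rceil$, $\lambda=L^{1/(2\beta)}$ and $\rho_l=2^{-l}/\lambda$. Take a bump system $(b_i)$ adapted to Lebesgue measure on $[0,1]^j$, with levels $0,\dots,L-1$. For $i$ of level $l$ and each piece $Q$ at scale $\rho_l$, let
\[
v_{i,Q}(t,y)=b_i(t)\chi_Q(y),\qquad u_{i,Q}=v_{i,Q}/\|v_{i,Q}\|,\qquad\psi_{i,Q}=\rho_l^\beta v_{i,Q}.
\]
Level $l$ has $\asymp N_l:=4^{l\beta}\lambda^s$ such pairs, each with $\|v_{i,Q}\|^2\asymp1/N_l$.

We check the conditions of Lemma \ref{testing} with $B=O(1)$. The $u_{i,Q}$ have mean zero, and
\[
\sum|u_{i,Q}|\precsim\sum_{l<L}N_l^{1/2}\precsim2^{L\beta}\sqrt L\precsim\sqrt n.
\]
For fixed $y\in Y$ and each $i$, exactly one $\chi_Q(y)$ equals one and the others vanish. Applying Lemma \ref{bumps} in $t$ and integrating in $y$ gives the last part of (a). Condition (b) is immediate.

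For (c), note that the functions $(t,z)\mapsto v_{i,Q}(t,z/\lambda)$ form a bump system with constants independent of $\lambda$. Let $F$ and the selection rule be given by Lemma \ref{stopping}(ii) for this system. Then
\[
f_\omega(t,y)=\lambda^{-\beta}F(t,\lambda y).
\]
Its derivatives of order less than $\beta$ are $O(1)$ by Lemma \ref{stopping}(i). Its derivatives of order $\beta$ in $t$ alone are $O(\lambda^{-\beta}\sqrt L)=O(1)$. For a derivative of order $\beta$ involving $y$, each level contributes $O(1)$, and by (\ref{gap}) at most two levels contribute at any point. So $f_\omega\in C\cH^\beta$, and Lemma \ref{testing} gives
\[
\sqrt n\,\cR_n(\cX)\succsim\sum_{l<L}\rho_l^\beta N_l^{1/2}=L\lambda^{-j/2}=L^{1-j/(4\beta)}.
\]

\medskip\noindent\textbf{Step 4}: The lower bound for $j=0$.

Fix a small constant $\kappa<1/A$. For $0\le l<J$ and each piece $Q$ at scale $2^{-l}$, choose a piece $Q'$ at scale $\kappa2^{-l}$ that meets $Q$. Then $Q'\subseteq Q$, and $\sigma(Q')\le\sigma(Q)/2$ if $\kappa$ is small enough. The functions $b_Q=\chi_{Q'}-\chi_Q\,\sigma(Q')/\sigma(Q)$ form a bump system adapted to $\sigma$. Take $u_Q=b_Q/\|b_Q\|$, $\psi_Q=2^{-l\beta}b_Q$ and $a_Q=1$. Condition (a) follows from Lemma \ref{bumps} and $\sum_{l<J}2^{l\beta}\precsim\sqrt n$, and (b) is immediate. By (\ref{gap}), only $O(1)$ levels contribute to a derivative of order $\beta$ at any point, which gives (c). Since $\sum\|\psi_Q\|\asymp J$, the proof is complete.\hfill$\square$

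\section{Extensions of the Main Theorem}\label{extensions}

We now leave the product setting. When $\beta$ is an integer, we put $k=2\beta$ and let $\cD_l$ be the family of half-open dyadic subcubes of $[0,1)^k$ of side $2^{-l}$.

\subsection{Learning Distributions on Regular Sets}

\begin{theorem}\label{regular}
Let $\beta>0$ and let $\cX\subseteq[0,1]^d$ be $2\beta$-regular. If $\beta$ is not an integer, then $\cX$ has rate $n^{-1/2}\log n$. If $\beta$ is an integer, then
\[
n^{-1/2}(\log n)^{1/2}\precsim\cR_n(\cX)\le\cS_n(\cX)\precsim n^{-1/2}\log n.
\]
\end{theorem}

\begin{proof}
The upper bound is (\ref{entropy}). Let $1\le L\le J$, take a bump system adapted to the regular measure with levels $0,\dots,L-1$, and set $u_i=b_i/\|b_i\|$. Condition (a) of Lemma \ref{testing} follows from Lemma \ref{bumps} and $\sum_{l<L}2^{l\beta}\precsim\sqrt n$. Put $\psi_i=2^{-l(i)\beta}b_i$ if $\beta$ is not an integer, and $\psi_i=L^{-1/2}2^{-l(i)\beta}b_i$ otherwise. Then (b) is immediate, and (c) follows from Lemma \ref{stopping}, with $a_i=1$ in the first case. The sum $\sum_i\|\psi_i\|$ has order $L$ in the first case and $\sqrt L$ in the second. Take $L=J$.
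\end{proof}

\subsection{Learning Distributions on Lipschitz Images}

The smallest exponent applies to data produced by a Lipschitz generator $g$ with $2\beta$ latent variables. For $\beta\ge2$ this does not follow from the case of the cube by a change of variables, because $h\circ g$ is in general only Lipschitz.

\begin{theorem}\label{lipschitz}
Let $\beta$ be an integer, and suppose $\cX\subseteq g([0,1]^{2\beta})$ for a Lipschitz map $g$. Then $\cS_n(\cX)\precsim n^{-1/2}(\log n)^{1/2}$.
\end{theorem}

The proof uses two lemmas. The first approximates $h\circ g$ locally, with errors that are square summable in Lebesgue measure. The second transfers such estimates to an arbitrary distribution.

\begin{lemma}\label{local}
Let $g:\bR^k\to\bR^d$ be Lipschitz. Let $V$ be spanned by the polynomials on $\bR^k$ of degree at most $\beta$ and the functions $p\circ g$, where $p$ is a polynomial of degree less than $\beta$. For each $h\in\cH^\beta$ there are $v_Q\in V$ and $\Omega_Q\ge0$, indexed by $Q\in\bigcup_l\cD_l$, with $\sum_Q\Omega_Q^2\precsim1$, such that on each $Q$ of side $r$ the function $e_Q=|h\circ g-v_Q|$ satisfies
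\[
e_Q\precsim r^\beta,\qquad\Lip e_Q\precsim r^{\beta-1},\qquad\|e_Q\|_{L^2(Q)}\precsim r^\beta\Omega_Q.
\]
\end{lemma}

\begin{lemma}\label{change}
For every distribution $\mu$ on $[0,1)^k$ there are numbers $\Delta_Q\ge0$ with $\sum_{l\le J}\sum_{Q\in\cD_l}|Q|^{1/2}\Delta_Q\precsim\sqrt J$, such that every nonnegative Lipschitz function $e$ on a dyadic cube $Q$ of side $r$ satisfies
\[
\|e1_Q\|_{L^2(\mu)}\le(\mu(Q)/|Q|)^{1/2}\|e\|_{L^2(Q)}+Cr\,\Delta_Q\Lip e.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{lipschitz}]
After rescaling and extending $g$, we may assume that it is Lipschitz on $\bR^k$ and that $\cX\subseteq g([0,1/2]^k)$. Every distribution on $\cX$ lifts through a Borel right inverse of $g$. It is therefore enough to show that $h\circ g$ has cost $O(\sqrt J)$ under any $\mu$ on $[0,1)^k$.

Let $F_l=\sum_{Q\in\cD_l}1_Qv_Q$. Both $F_0$ and $h\circ g-F_J$ have cost $O(1)$. On a child $Q'$ of $Q$ we have $|v_{Q'}-v_Q|\le e_{Q'}+e_Q$. Apply Lemma \ref{cost}(i) to each space $1_QV$, and let $Z_Q^*$ be the sum of the resulting variables over $Q$ and its children. Then $Z_Q^*$ does not depend on $h$, $\bE(Z_Q^*)^2\precsim1$, and
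\[
|\bG(F_J-F_0)|\le\sum_QZ_Q^*\|e_Q1_Q\|_{L^2(\mu)}\precsim\sum_QZ_Q^*\big(\mu(Q)^{1/2}\Omega_Q+|Q|^{1/2}\Delta_Q\big).
\]
Here the sums run over cubes of level at most $J$, and we used both lemmas and $r^\beta=|Q|^{1/2}$. The terms containing $\Omega_Q$ sum to at most $C(\sum_Q(Z_Q^*)^2\mu(Q))^{1/2}$ for every $h$, and this has expectation $O(\sqrt J)$. The other terms do not depend on $h$, and their sum has expectation $O(\sqrt J)$ by Lemma \ref{change}.
\end{proof}

\subsection{Learning Distributions with Smooth Densities}

\begin{theorem}\label{density}
Let $d=2\beta$. Put $c=1$ if $d$ is odd and $c=1/2$ if $d$ is even. Then $[0,1]^d$ has rate $n^{-1/2}(\log n)^c$. For any fixed $\alpha,\delta>0$, the minimax risk has the same order over the distributions on $[0,1]^d$ whose density is the restriction of a function in $1+\delta\cH^\alpha$.
\end{theorem}

\begin{proof}
The first claim follows from Theorems \ref{regular} and \ref{lipschitz}. For the second, run the proof of Theorem \ref{regular} with Lebesgue measure and $L=\lceil(\log_2n)/(2\beta+2\lceil\alpha\rceil)\rceil$. The derivatives of $\sum_i\omega_iu_i$ up to order $\lceil\alpha\rceil$ are bounded by $C\sum_{l<L}2^{l(\beta+\lceil\alpha\rceil)}\precsim\sqrt n$. The densities in Lemma \ref{testing} thus belong to $1+C\tau\cH^\alpha$, and we choose $\tau\le\delta/C$.
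\end{proof}

\begin{remark}
The rate $n^{-(\alpha+\beta)/(2\alpha+d)}\lor n^{-1/2}$ in \citet[Theorem 21]{huang} equals $n^{-1/2}$ when $d=2\beta$. By Theorem \ref{density}, it needs a logarithmic correction there on any H\"older ball of radius greater than one. (The ball of radius one contains only the uniform density.)
\end{remark}

\subsection{Supports with Prescribed Rates}

We obtain the remaining exponents by cutting the cube at selected scales and lifting the parts to different heights. Let $\beta$ be an integer. Given positive integers $L_0,L_1,\dots$, put $l_0=0$ and $l_{m+1}=l_m+L_m$. On the cube $2^{-l}(v+[0,1)^k)\in\cD_l$, define the colour $\mathrm{col}_l=\sum_{a=1}^k2^{-a}(v_a\bmod2)$. Let $\cX\subseteq[0,1]^{k+1}$ be the closure of the image of
\[
\Phi(x)=\Big(x,\ \sum_{m\ge1}2^{-l_m}\mathrm{col}_{l_m}(x)\Big),\qquad x\in[0,1)^k.
\]

\begin{theorem}\label{prescribed}
There is $L_*$, depending only on $\beta$, such that if all $L_m\ge L_*$, then $\cX$ is $2\beta$-regular and has rate
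\[
n^{-1/2}\sum_{m:\ l_m<J}\sqrt{\Lambda_m},\qquad\Lambda_m:=\min(l_{m+1},J)-l_m.
\]
In particular, for every $c\in[1/2,1]$, some $2\beta$-regular subset of $[0,1]^{2\beta+1}$ has rate $n^{-1/2}(\log n)^c$.
\end{theorem}

\begin{proof}
\textbf{Step 1}: Geometry. For $Q\in\cD_l$, let $\cX_Q$ be the closure of $\Phi(Q)$. It has diameter $O(2^{-l})$. Since also $|\Phi(x)-\Phi(x')|\ge|x-x'|$, the image $\mu_0$ of Lebesgue measure under $\Phi$ is $k$-regular. For $Q\in\cD_{l_m}$, the first $m$ terms of the height have a constant sum $z_Q$ on $Q$, so
\begin{equation}\label{slab}
\cX_Q\subseteq\overline Q\times[z_Q,z_Q+2^{1-l_{m+1}}].
\end{equation}
If $L_*\ge k+2$, then distinct $Q,Q'\in\cD_{l_m}$ satisfy
\begin{equation}\label{separation}
\dist(\cX_Q,\cX_{Q'})\ge2^{-k-1-l_m}.
\end{equation}
Indeed, let $m'\le m$ be the first index for which their ancestors in $\cD_{l_{m'}}$ differ. If these ancestors do not touch, they are at least $2^{-l_{m'}}$ apart. If they touch, their colours differ by at least $2^{-k}$, so the heights differ by at least $2^{-k-l_{m'}}-2^{1-l_{m'+1}}$.

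The sets $\cX_Q$, $Q\in\cD_{l_m}$, therefore partition $\cX$. We use them as the cells of $P_{l_m}$, with base point $w_Q$ the image of the centre of $Q$.

\medskip\noindent\textbf{Step 2}: The upper bound. By telescoping, it suffices to show that $P_{l_m+\Lambda}h-P_{l_m}h$ has cost $O(\sqrt\Lambda)$, where $\Lambda=\Lambda_m$. Put $r=2^{-l_m}$. For $Q=x_Q+r[0,1)^k\in\cD_{l_m}$, define
\[
R_Q(t,y)=r^{-\beta}(h-T_{w_Q}h)(x_Q+rt,\ z_Q+ry).
\]
This function has bounded $\beta$-H\"older norm on $[-1,2]^k\times[0,1]$. Cut it off and periodize it in $t$ as in Section \ref{mainproof}, with $j=k$, and set
\[
S_Q(t,y)=\sum_{\gamma=0}^{\beta-1}\frac{y^\gamma}{\gamma!}\big(K_\Lambda*\partial_y^\gamma R_Q(\cdot,0)\big)(t).
\]
On $\cX_Q$ we have $0\le y\le2^{1-\Lambda}$ by (\ref{slab}). Taylor's theorem and (\ref{jackson}) give $|R_Q-S_Q|\precsim2^{-\Lambda\beta}$ there. Hence
\[
P_{l_m+\Lambda}h-P_{l_m}h-r^\beta\sum_Q1_{\cX_Q}S_Q
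\]
is $O(2^{-(l_m+\Lambda)\beta})$ and lies in a fixed space of dimension $O(2^{(l_m+\Lambda)k})$. Its cost is $O(1)$.

By Parseval's identity, $S_Q$ is a combination of the functions $(1+|\xi|)^{\gamma-\beta}y^\gamma e^{\mathrm i\xi\cdot t}$, $|\xi|\le2^\Lambda$, with coefficients bounded in $\ell^2$. On $\cX_Q$ each of these functions is $O((1+|\xi|)^{-\beta})$, and $\sum_{|\xi|\le2^\Lambda}(1+|\xi|)^{-k}\precsim\Lambda$. By Lemma \ref{cost}(ii), $1_{\cX_Q}S_Q$ has cost $O(\sqrt{\Lambda\mu(\cX_Q)})$. Finally, $r^\beta\sum_Q\mu(\cX_Q)^{1/2}\le1$.

\medskip\noindent\textbf{Step 3}: The lower bound. Fix a nonzero smooth function $b$ with integral zero and compact support in $(0,1)^k$. For $I=2^{-l}(v+[0,1)^k)$, let $b_I(x)=b(2^lx-v)$. For each $m$ with $l_m<J$, let block $m$ consist of all $I\in\cD_l$ with $l_m\le l<l_m+\Lambda_m/2$. The resulting $b_I$ form a bump system adapted to Lebesgue measure, with levels below $J$. We regard them as functions on $\bR^{k+1}$ that do not depend on the height. For $I\in\cD_l$ in block $m$, put
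\[
u_I=b_I/\|b_I\|,\qquad\psi_I=\Lambda_m^{-1/2}2^{-l\beta}P_{l_{m+1}}b_I.
\]
Condition (a) of Lemma \ref{testing} holds as in Theorem \ref{regular}. The difference $P_{l_{m+1}}b_I-b_I$ vanishes on $\cX\setminus\cX_I$ and is $O(2^{(l-l_{m+1})\beta})=O(2^{-L_*\beta/2})$. For $L_*$ large, this gives (b) and $\|\psi_I\|\asymp\Lambda_m^{-1/2}2^{-lk}$. Thus $\sum_I\|\psi_I\|\asymp\sum_m\sqrt{\Lambda_m}$.

It remains to check (c). Apply Lemma \ref{stopping} separately in each block. The functions $f_m=\Lambda_m^{-1/2}\sum_{I\text{ in block }m}\omega_Ia_I2^{-l(I)\beta}b_I$ satisfy
\begin{equation}\label{block}
\|\partial^\gamma f_m\|_\infty\precsim2^{-l_m(\beta-|\gamma|)},\qquad|\gamma|\le\beta.
\end{equation}
Set $f_m=0$ if $l_m\ge J$. For $w\in\cX_Q$ with $Q\in\cD_{l_{m+1}}$, let $p_{m,w}=T_{w_Q}f_m$, and let $p_w=\sum_mp_{m,w}$. Then $f_\omega(w)=p_w(w)$. Whitney's extension theorem \citep[Chapter VI, Theorem 4]{stein} states that this function extends to an element of $C\cH^\beta$ provided that, for $|\gamma|<\beta$ and $w,w'\in\cX$,
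\[
|\partial^\gamma p_w(w)|\precsim1,\qquad|\partial^\gamma(p_w-p_{w'})(w)|\precsim|w-w'|^{\beta-|\gamma|}.
\]
The first bound holds because $|\partial^\gamma p_{m,w}(w)|\precsim2^{-l_m}$.

For the second, let $\delta=|w-w'|>0$, and let $m$ be the first index for which $w,w'$ lie in different cells of level $l_{m+1}$. By (\ref{separation}), $2^{-l_{m+1}}\precsim\delta$. Blocks before $m$ contribute the same polynomial to $p_w$ and $p_{w'}$. From block $m$ on, both base points are within $O(\delta)$ of $w$. In block $m$, both Taylor polynomials therefore have $\gamma$-th derivative at $w$ within $O(\delta^{\beta-|\gamma|})$ of $\partial^\gamma f_m(w)$. In a block $m'>m$, (\ref{block}) bounds both derivatives by
\[
C\sum_{a=|\gamma|}^{\beta-1}2^{-l_{m'}(\beta-a)}\delta^{a-|\gamma|}\precsim2^{-l_{m'}}\delta^{\beta-1-|\gamma|},
\]
which sums over $m'>m$ to $O(\delta^{\beta-|\gamma|})$. This proves (c), and with it the lower bound.

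\medskip\noindent\textbf{Step 4}: The exponents. For $a\ge0$, take $L_m=\lceil L_*(m+1)^a\rceil$. There are $\asymp J^{1/(1+a)}$ blocks, and $\sum_m\sqrt{\Lambda_m}\asymp J^{(2+a)/(2+2a)}$. This gives every $c\in(1/2,1]$. The choice $L_m=2^mL_*$ gives $c=1/2$.
\end{proof}

\begin{remark}
All these sets are totally disconnected, by (\ref{separation}), including the one with $c=1/2$. Uniformity across scales is thus essential in the hypothesis on $Y$ in Theorem \ref{main}.
\end{remark}

\section{Discussion and Related Works}\label{discussion}

Chaining bounds such as (\ref{entropy}) go back to \citet{dudley}. See \citet{kloeckner} for H\"older classes on the cube, and \citet{weed} and \citet{block} for low-dimensional supports. \citet{schreuder} obtained the critical bound $n^{-1/2}\log n$ for data from a smooth generator. For integer $\beta$, Theorem \ref{lipschitz} halves the power of the logarithm and needs only a Lipschitz generator. The passage from $\widehat\mu_n$ to neural networks in (\ref{oracle}) is entirely due to \citet{huang}.

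Minimax rates under smooth IPMs and Wasserstein distances were developed by \citet{liang}, \citet{singh}, \citet{uppal} and \citet{nilesweed}, and on manifolds by \citet{divol}, \citet{tang} and \citet{stephanovitch}. At the critical dimension, their lower bounds have order $n^{-1/2}$. Under local differential privacy, \citet{liu} recently determined the critical logarithms for Besov IPMs. They vary the fine index of the evaluation class, whereas we fix the class and vary the support.

The closest results come from optimal matching, where $\beta=1$. \citet{akt} proved that the empirical distribution of uniform points in the square has Wasserstein error of order $\sqrt{\log n/n}$, and \citet{talagrand92} extended the upper bound to all distributions on the square. \citet[Chapter 4]{talagrand21} also points out that an ultrametric space with the covering numbers of the square requires the full logarithm. These are the two endpoints of Theorem \ref{main} for $\beta=1$. The exponent $3/4$ is familiar from \citet{leighton}, where it governs the longest edge of a matching in the square. In Theorem \ref{main} it governs the average transport distance on a different set.

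We borrow several ideas from this literature. Bounding a Lipschitz class by a Fourier ellipsoid appears in \citet{talagrand21} and \citet{bobkov}, and that argument also gives the upper bound on even-dimensional cubes. Lemma \ref{stopping}(ii) adapts the stopping construction in the lower bound of \citet{akt}. Test functions whose aspect ratio is a power of $\log n$ occur in the lower bound of \citet{shor}. Outside matching theory, Lemma \ref{testing} builds on \citet{assouad}, and Lemma \ref{local} rests on \citet{dorronsoro}.

For integer $\beta$, we have found all possible exponents, but not a formula for the rate of an arbitrary regular set. We do not know whether a regular self-similar set can have an exponent other than the values $1-j/(4\beta)$. As in \citet{huang}, the optimization error is assumed small and is not analyzed.

\section{Proofs of Technical Lemmas}\label{proofs}

\subsection{Bounding the Cost}

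\begin{proof}[Proof of Lemma \ref{cost}]
We have $\bE|\bG\phi|^2\le\|\phi\|^2_{L^2(\mu)}$ for every $\phi$. For (i), the elements of $V$ of norm zero form a finite-dimensional space, so almost surely they all vanish on the sample. Choose an orthonormal basis $(\phi_a)$ of a complement, put $Z_V^2=\sum_a|\bG\phi_a|^2$, and apply the Cauchy--Schwarz inequality. For (ii), use $|\bG f_h|\le a(\int|\bG\phi_\theta|^2d\theta)^{1/2}$ and Jensen's inequality.
\end{proof}

\subsection{The Testing Argument}

\begin{proof}[Proof of Lemma \ref{testing}]
By (a), each $\mu_\omega$ is a probability measure with density in $[1/2,3/2]$. Draw $\omega$ uniformly and draw the sample $X$ from $\mu_\omega$. Then draw $\omega'$ from the posterior given $X$, conditionally independently of $\omega$. The pairs $(\omega,X)$ and $(\omega',X)$ have the same law. By the triangle inequality and (c),
\begin{equation}\label{posterior}
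2\,\bE[d_{\cH^\beta}(\mu_\omega,\widetilde\mu_n)]\ge\frac1B\,\bE\int f_\omega\,d(\mu_\omega-\mu_{\omega'})
=\frac{\tau}{B\sqrt n}\sum_i\bE\big[\omega_ia_i(G_i(\omega)-G_i(\omega'))\big],
\end{equation}
where $a_i=a_i(\omega)$ and $G_i(\omega)=\sum_{i'}\omega_{i'}\langle\psi_i,u_{i'}\rangle$. For $i'\ne i$, the variable $a_i\omega_{i'}$ is independent of $\omega_i$. Hence
\[
\bE[\omega_ia_iG_i(\omega)]=\bE[a_i]\,\langle\psi_i,u_i\rangle\ge\|\psi_i\|/(2B).
\]
Since $\omega'$ is uniform, the dual form of the last inequality in (a) gives
\[
\bE\,G_i(\omega')^2=\sum_{i'}\langle\psi_i,u_{i'}\rangle^2\le B^2\|\psi_i\|^2.
\]

Fix the other signs $\omega_{-i}$. Let $p_\pm$ be the densities for $\omega_i=\pm1$, and let $\ell_\pm$ be their $n$-fold products. By conditional independence,
\[
M_i:=\bE[\omega_i\,|\,\omega_{-i},X,\omega']=\frac{\ell_+(X)-\ell_-(X)}{\ell_+(X)+\ell_-(X)}.
\]
The squared Hellinger distance is subadditive over products, so
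\[
\bE[M_i^2\,|\,\omega_{-i}]=\int\frac{(\ell_+-\ell_-)^2}{2(\ell_++\ell_-)}\le\int(\sqrt{\ell_+}-\sqrt{\ell_-})^2\le n\|\sqrt{p_+}-\sqrt{p_-}\|^2\le2\tau^2B^2,
\]
where the integrals are against $\mu_0^{\otimes n}$. As $a_i$ is a function of $\omega_{-i}$,
\[
|\bE[\omega_ia_iG_i(\omega')]|=|\bE[M_ia_iG_i(\omega')]|\le\sqrt2\,\tau B^2\|\psi_i\|\le\|\psi_i\|/(4B).
\]
Each summand in (\ref{posterior}) is therefore at least $\|\psi_i\|/(4B)$.
\end{proof}

\subsection{Construction of Test Functions}

\begin{proof}[Proof of Lemma \ref{bumps}]
Let $0\le\eta\le1$ be smooth, supported in the unit ball and equal to one on $B(0,1/2)$. For $r=2^{-l}$, choose a maximal subset of $\supp\mu_0$ with mutual distances greater than $2r$. It has $\asymp r^{-s}$ points. To each of its points $x$, attach
\[
b=\eta\Big(\frac{\cdot-x}{\kappa r}\Big)-c\,\eta\Big(\frac{\cdot-x}r\Big),
\]
with $c$ chosen so that $\int b\,d\mu_0=0$. Regularity gives $c\le1/2$ for a small enough constant $\kappa$. Then $b\ge1/2$ on $B(x,\kappa r/2)$, so $\|b\|^2\asymp r^s$. This is an adapted system.

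Now take any adapted system and put $u_i=b_i/\|b_i\|$. The supports of level $l$ are disjoint and have measure $\asymp2^{-ls}$, so a ball of radius $R\ge2^{-l}$ meets $O((R2^l)^s)$ of them. Let $i,i'$ have levels $l\le l'$. Since $u_{i'}$ has mean zero, $|\langle u_i,u_{i'}\rangle|$ is at most $\|u_{i'}\|_{L^1(\mu_0)}$ times the oscillation of $u_i$ on $\supp u_{i'}$. Thus
\[
|\langle u_i,u_{i'}\rangle|\precsim2^{-(l'-l)(1+s/2)}.
\]
The $(l,l')$ block of the Gram matrix has $O(2^{(l'-l)s})$ nonzero entries in each row and $O(1)$ in each column. By Schur's test its operator norm is $O(2^{-(l'-l)})$. Summing over block diagonals shows that the Gram matrix has norm $O(1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{stopping}]
By disjointness, the part $F_l$ of $F$ at level $l$ satisfies $\|\partial^\gamma F_l\|_\infty\precsim2^{-l(\beta-|\gamma|)}$ for $|\gamma|\le\beta+1$. Summation gives the first claim of (i). If $\theta=\beta-\underline\beta\in(0,1)$ and $|\gamma|=\underline\beta$, then
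\[
|\partial^\gamma F(x)-\partial^\gamma F(x')|\precsim\sum_l\min\big(2^{-l\theta},\,2^{l(1-\theta)}|x-x'|\big)\precsim|x-x'|^\theta,
\]
which gives the second.

For (ii), let $g_i$ be the vector of derivatives of order $\beta$ of $2^{-l(i)\beta}b_i$, so that $|g_i|\le C_0$ for a constant $C_0$. Fix $x_i\in\supp b_i$. Going through the levels in increasing order, define
\[
U_l=\sum_{l(i)<l}\omega_ia_ig_i,\qquad a_i=1\big\{|U_{l(i)}(x_i)|\le C_0\sqrt{2L}\big\}.
\]
Each $a_i$ depends only on signs of lower level. For fixed $x$, $U_l(x)$ is thus a martingale with at most $L$ nonzero increments, each bounded by $C_0$. So $\bE|U_l(x)|^2\le C_0^2L$, and Markov's inequality gives $\bE a_i\ge1/2$.

Fix $\omega$ and $x$. Among the indices with $a_i=1$ and $x\in\supp b_i$, let $i$ have the highest level $l$. If there is none, the derivatives of $F$ vanish at $x$. Otherwise, the vector of its derivatives of order $\beta$ at $x$ is $U_l(x)+\omega_ig_i(x)$. Since $\Lip U_l\precsim2^l$ and $|x-x_i|\precsim2^{-l}$, this vector has norm at most $C_0\sqrt{2L}+O(1)$.
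\end{proof}

\subsection{Approximation on Lipschitz Images}

We use the $L^2$ case of the theorem of \citet{dorronsoro}. If $G$ is Lipschitz on $\bR^k$ and $A_QG$ is its orthogonal projection in $L^2(Q)$ onto the affine functions, then
\begin{equation}\label{dorr}
\sum_{l\ge0}\sum_{Q\in\cD_l}4^l\|G-A_QG\|^2_{L^2(Q)}\precsim(\Lip G)^2.
\end{equation}
We also need a Poincar\'e-type inequality. Let $\mathbb P_a$ denote the polynomials of degree at most $a$. For a cube $Q$ of side $r$ and $u$ in the Sobolev space $H^{\beta-1}(Q)$,
\begin{equation}\label{poincare}
\dist_{L^2(Q)}(u,\mathbb P_\beta)\precsim r^{\beta-1}\sum_{|\gamma|=\beta-1}\dist_{L^2(Q)}(\partial^\gamma u,\mathbb P_1).
\end{equation}
This is trivial for $\beta=1$. For $\beta\ge2$, scale to $r=1$. The usual Poincar\'e inequality shows that $u\mapsto\nabla^{\beta-1}u$ is an isomorphism of $H^{\beta-1}/\mathbb P_{\beta-2}$ onto a closed subspace $U$ of vector-valued $L^2$. Let $N$ be the finite-dimensional space of affine vectors. Then $U+N$ is closed, so the continuous bijection $U/(U\cap N)\to(U+N)/N$ has a bounded inverse. Since $U\cap N=\nabla^{\beta-1}\mathbb P_\beta$, (\ref{poincare}) follows.

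\begin{proof}[Proof of Lemma \ref{local}]
The map $G=(g,(\nabla^{\beta-1}h)\circ g)$ has Lipschitz constant $O(1)$. Put $\Omega_Q=r^{-1}\|G-A_QG\|_{L^2(Q)}$, so that $\sum_Q\Omega_Q^2\precsim1$ by (\ref{dorr}).

Fix $Q$, with centre $x_Q$, and put $\bar g=A_Qg$, $T=T_{g(x_Q)}h$ and $R=h-T$. By equivalence of norms on $\mathbb P_1$, $\Lip\bar g\precsim1$, and $g(Q)\cup\bar g(Q)$ lies in a ball of radius $O(r)$ about $g(x_Q)$. On that ball, $|R|\precsim r^\beta$ and $\Lip R\precsim r^{\beta-1}$. Therefore
\[
\|R\circ g-R\circ\bar g\|_{L^2(Q)}\precsim r^\beta\Omega_Q.
\]
Up to an additive constant, each derivative of order $\beta-1$ of $R\circ\bar g$ is a linear combination, with bounded coefficients, of the functions $(\partial^\gamma h)\circ\bar g$ with $|\gamma|=\beta-1$. In $L^2(Q)$, each of these is within $r\Omega_Q$ of $(\partial^\gamma h)\circ g$, which is within $r\Omega_Q$ of an affine function. By (\ref{poincare}), the orthogonal projection $q$ of $R\circ\bar g$ onto $\mathbb P_\beta$ satisfies $\|R\circ\bar g-q\|_{L^2(Q)}\precsim r^\beta\Omega_Q$. Equivalence of norms on $\mathbb P_\beta$ gives $|q|\precsim r^\beta$ and $\Lip q\precsim r^{\beta-1}$ on $Q$. With $v_Q=T\circ g+q$ we have $e_Q=|R\circ g-q|$, and the three estimates follow.
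\end{proof}

\begin{proof}[Proof of Lemma \ref{change}]
Let $p_l$ equal $\mu(Q)/|Q|$ on each $Q\in\cD_l$. For such $Q$, define
\[
\Delta_Q=\sum_{a\ge1}2^{-a}\|\sqrt{p_{l+a}}-\sqrt{p_l}\|_{L^2(Q)}.
\]
For $m\ge l$, put $N_m=\|e\sqrt{p_m}\|_{L^2(Q)}$. Then $N_l$ is the first term of the claimed bound, and $N_m\to\|e1_Q\|_{L^2(\mu)}$ by uniform continuity. On each subcube $Q'\in\cD_m$ of $Q$, the function $p_{m+1}-p_m$ has integral zero, and $0\le e^2-\inf_{Q'}e^2\precsim2^{-m}(\Lip e)\,e$. Hence
\begin{align*}
|N_{m+1}^2-N_m^2|&\precsim2^{-m}(\Lip e)\int_Qe\,|p_{m+1}-p_m|\\
&\le2^{-m}(\Lip e)\,(N_{m+1}+N_m)\,\|\sqrt{p_{m+1}}-\sqrt{p_m}\|_{L^2(Q)}.
\end{align*}
Divide by $N_{m+1}+N_m$ when it is nonzero, sum over $m$, and apply the triangle inequality through $\sqrt{p_l}$. This proves the bound on $\|e1_Q\|_{L^2(\mu)}$.

To sum the $\Delta_Q$, note that $p_l$ is constant on $Q$ and has the same integral there as $p_{l+a}$. Thus
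\[
|Q|\,\|\sqrt{p_{l+a}}-\sqrt{p_l}\|^2_{L^2(Q)}=2\Big(\int_Q\sqrt{p_l}\Big)\int_Q(\sqrt{p_l}-\sqrt{p_{l+a}}).
\]
The numbers $H_l=\int\sqrt{p_l}$ lie in $[0,1]$ and are nonincreasing by Jensen's inequality, so $\sum_l(H_l-H_{l+a})\le a$. Applying the Cauchy--Schwarz inequality first in $Q$ and then in $l$,
\[
\sum_{l=0}^J\sum_{Q\in\cD_l}|Q|^{1/2}\Delta_Q\le\sum_{a\ge1}2^{-a}\sum_{l=0}^J\sqrt{2(H_l-H_{l+a})}\le\sum_{a\ge1}2^{-a}\sqrt{2a(J+1)}\precsim\sqrt J.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Ajtai et~al.(1984)]{akt} M.~Ajtai, J.~Koml\'os and G.~Tusn\'ady. On optimal matchings. \emph{Combinatorica}, 4, 1984.

\bibitem[Assouad(1983)]{assouad} P.~Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris S\'er. I}, 296, 1983.

\bibitem[Block et~al.(2021)]{block} A.~Block, Z.~Jia, Y.~Polyanskiy and A.~Rakhlin. Intrinsic dimension estimation using Wasserstein distances. arXiv:2106.04018, 2021.

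\bibitem[Bobkov and Ledoux(2021)]{bobkov} S.~Bobkov and M.~Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. \emph{Ann. Appl. Probab.}, 31, 2021.

\bibitem[Divol(2022)]{divol} V.~Divol. Measure estimation on manifolds: an optimal transport approach. \emph{Probab. Theory Related Fields}, 183, 2022.

\bibitem[Dorronsoro(1985)]{dorronsoro} J.~R. Dorronsoro. A characterization of potential spaces. \emph{Proc. Amer. Math. Soc.}, 95, 1985.

\bibitem[Dudley(1969)]{dudley} R.~M. Dudley. The speed of mean Glivenko--Cantelli convergence. \emph{Ann. Math. Statist.}, 40, 1969.

\bibitem[Goodfellow et~al.(2014)]{goodfellow} I.~Goodfellow et al. Generative adversarial nets. \emph{NeurIPS}, 2014.

\bibitem[Huang et~al.(2022)]{huang} J.~Huang, Y.~Jiao, Z.~Li, S.~Liu, Y.~Wang and Y.~Yang. An error analysis of generative adversarial networks for learning distributions. \emph{J. Mach. Learn. Res.}, 23, 2022.

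\bibitem[Kloeckner(2020)]{kloeckner} B.~Kloeckner. Empirical measures: regularity is a counter-curse to dimensionality. \emph{ESAIM Probab. Stat.}, 24, 2020.

\bibitem[Leighton and Shor(1989)]{leighton} T.~Leighton and P.~Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica}, 9, 1989.

\bibitem[Liang(2021)]{liang} T.~Liang. How well generative adversarial networks learn distributions. \emph{J. Mach. Learn. Res.}, 22, 2021.

\bibitem[Liu et~al.(2026)]{liu} Y.~Liu, X.~Chang and Q.~Hu. Sharp critical rates for locally private distribution estimation. arXiv:2611.01289, 2026.

\bibitem[Niles-Weed and Berthet(2022)]{nilesweed} J.~Niles-Weed and Q.~Berthet. Minimax estimation of smooth densities in Wasserstein distance. \emph{Ann. Statist.}, 50, 2022.

\bibitem[Schreuder et~al.(2021)]{schreuder} N.~Schreuder, V.-E. Brunel and A.~Dalalyan. Statistical guarantees for generative models without domination. \emph{Algorithmic Learning Theory}, 2021.

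\bibitem[Shor(1986)]{shor} P.~Shor. The average-case analysis of some on-line algorithms for bin packing. \emph{Combinatorica}, 6, 1986.

\bibitem[Singh et~al.(2018)]{singh} S.~Singh, A.~Uppal, B.~Li, C.-L. Li, M.~Zaheer and B.~P\'oczos. Nonparametric density estimation under adversarial losses. \emph{NeurIPS}, 2018.

\bibitem[Stein(1970)]{stein} E.~M. Stein. \emph{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press, 1970.

\bibitem[St\'ephanovitch et~al.(2023)]{stephanovitch} A.~St\'ephanovitch, E.~Aamari and C.~Levrard. Wasserstein GANs are minimax optimal distribution estimators. arXiv:2311.18613, 2023.

\bibitem[Talagrand(1992)]{talagrand92} M.~Talagrand. The Ajtai--Koml\'os--Tusn\'ady matching theorem for general measures. In \emph{Probability in Banach Spaces 8}. Birkh\"auser, 1992.

\bibitem[Talagrand(2021)]{talagrand21} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Second edition, Springer, 2021.

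\bibitem[Tang and Yang(2023)]{tang} R.~Tang and Y.~Yang. Minimax rate of distribution estimation on unknown submanifolds under adversarial losses. \emph{Ann. Statist.}, 51, 2023.

\bibitem[Uppal et~al.(2019)]{uppal} A.~Uppal, S.~Singh and B.~P\'oczos. Nonparametric density estimation and convergence rates for GANs under Besov IPM losses. \emph{NeurIPS}, 2019.

\bibitem[Weed and Bach(2019)]{weed} J.~Weed and F.~Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. \emph{Bernoulli}, 25, 2019.

\end{thebibliography}
\end{document}
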